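# The Limits of Double Robustness in Offline Policy Evaluation: Minimax Exponents for Smooth Values and Rough Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy evaluation (OPE) from $n$ independent transitions on $[0,1]^d$. The Q-function is $\alpha$-Hölder, the marginal density ratio is $\beta$-Hölder, and the transition kernel is otherwise arbitrary. The doubly robust form of the OPE bias suggests that the error $n^{-1/2}$ is attainable whenever $\alpha+\beta>d/2$. We show that this is false, and we determine the minimax error up to factors $n^{o(1)}$ for smooth Q-functions.

For $\alpha\ge d/2$, the minimax exponent is $\min\{\frac12,\frac{3\beta}{2d}\}$ if the data distribution is arbitrary and $\min\{\frac12,\frac{2\beta}{d}\}$ if its density is bounded above. If the density is also bounded below and $\alpha\ge2d$, the exponent is $\min\{\frac12,\frac\beta d+\frac{\alpha+\beta}{2\alpha+d}\}$. The three lower bounds hold for every $\alpha$. The upper bounds are attained by direct estimators that require neither Bellman completeness nor invertibility of the projected Bellman equation.

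## 1 Introduction

Offline policy evaluation asks for the value of a target policy, given transitions collected elsewhere. Two unknown functions govern the problem: the Q-function $Q$, and the ratio $w$ of the target occupancy to the data distribution.

Miyaguchi (2021) showed that the asymptotic bias of the linear direct method is an inner product of two residuals, one associated with $Q$ and one with $w$. He deduced that tile coding is consistent without any regularity of the dynamics. Its rate is nearly $n^{-1/(2d+1)}$ when $w$ is Lipschitz and the data density is bounded above and below.

This raises the question of how far the regularity of one function can compensate for the roughness of the other when the dynamics are unrestricted. With $K$ features, the product of the two approximation errors is $K^{-(\alpha+\beta)/d}$. Taking $K$ close to $n$ suggests the error $n^{-1/2}$ as soon as $\alpha+\beta>d/2$, which is the correct threshold for one-step problems (Robins et al., 2009; Liu et al., 2017). In particular, any $\beta>0$ should suffice once $\alpha\ge d/2$.

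We show that no estimator achieves this, and we find the correct answer in the following three models.

| Data distribution | Minimax exponent | Equals $1/2$ iff | Upper bound proved for |
|---|---|---|---|
| arbitrary | $e_1=\min\{\frac12,\frac{3\beta}{2d}\}$ | $\beta\ge d/3$ | $\alpha\ge d/2$ |
| density bounded above | $e_2=\min\{\frac12,\frac{2\beta}{d}\}$ | $\beta\ge d/4$ | $\alpha\ge d/2$ |
| density bounded above and below | $e_3=\min\{\frac12,\frac\beta d+\frac{\alpha+\beta}{2\alpha+d}\}$ | $\beta\ge\frac{d^2}{4(\alpha+d)}$ | $\alpha\ge2d$ |

Our contributions are twofold.

1. **Lower bounds.** In the first two models, the roughness of $w$ limits the rate even if $Q$ lies in a known two-dimensional space. The product rule also fails when the data are uniform on the whole cube.
2. **Matching estimators.** For the first two models, the best earlier guarantee we know has exponent $\min\{1/2,\beta/d\}$. We lower the smoothness needed for the exponent $1/2$ from $d/2$ to $d/3$ and $d/4$. The main tool is a method for solving an ill-conditioned linear system whose matrix is observed with noise that may be large in operator norm.

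Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses earlier work. The appendices contain the proofs.

## 2 Preliminary

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^d$ be the state-action space and $\gamma\in(0,1)$ the discount factor. We observe $n$ independent copies of $(X,R,X')$. Here $X$ has an unknown law $\mu$, the reward $R\in[0,1]$ has conditional mean $\bar r(X)$, and $X'$ consists of the next state and an action drawn from the target policy $\pi$.

Let $P$ be the transition operator from $X$ to $X'$, and let $p_0$ be the known initial state-action law. Write $\langle f\rangle_\mu=\int f\,d\mu$ and
$$Q=(I-\gamma P)^{-1}\bar r,\qquad J(\pi)=\langle Q\rangle_{p_0},\qquad \nu=(1-\gamma)\sum_{t\ge0}\gamma^tp_0P^t .$$
We always assume $\nu\ll\mu$ and put $w=d\nu/d\mu$. For every bounded $f$,
$$\mathbb E\big[w(X)\{f(X)-\gamma f(X')\}\big]=(1-\gamma)\langle f\rangle_{p_0}.\tag{1}$$

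The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The Hölder norm $\|f\|_{C^s}$ bounds the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$.

### 2.2 Models and Risk

**Definition 1 (Models).** Fix $\alpha,\beta,L>0$.

- $\mathcal E_1$ is the set of instances in which $\|Q\|_{C^\alpha}\le L$ and $w$ has a version with $\|w\|_{C^\beta}\le L$.
- $\mathcal E_2\subset\mathcal E_1$ also requires $\mu$ to have a Lebesgue density at most $L$.
- $\mathcal E_3\subset\mathcal E_2$ also requires that density to be at least $1/L$.

**Definition 2 (Minimax error).** $\mathfrak r_n(\mathcal E)$ is the infimum of the $\varepsilon$ for which some estimator satisfies $\mathbb P(|\hat J(\pi)-J(\pi)|>\varepsilon)\le1/3$ on every instance of $\mathcal E$.

## 3 Main Results

### 3.1 Minimax Exponents

**Theorem 1.** Fix $d\ge1$, $\alpha,\beta>0$, $\gamma\in(0,1)$ and $L\ge L_0(d,\alpha,\beta)$. Let $e_1,e_2,e_3$ be as in Section 1.

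(a) There is $c>0$ such that $\mathfrak r_n(\mathcal E_i)\ge c\,n^{-e_i}$ for $i=1,2,3$ and all large $n$.

(b) We have $\mathfrak r_n(\mathcal E_i)\le n^{-e_i+o(1)}$ for $i=1,2$ if $\alpha\ge d/2$, and for $i=3$ if $\alpha\ge2d$.

*Proof. (Sketch)* For (a), the target policy visits a hidden half of $N$ small cells, on which $w$ has height $N^{-\beta/d}$. The other cells lead to a state of uncertain value. Only pairs of transitions from the same cell reveal that value, and there are about $n^2/N$ such pairs. If $\mu$ is arbitrary, about $n$ heavy cells can add uninformative pairs, whose counts fluctuate by $\sqrt n$. This gives $N\asymp n^2$ for $\mathcal E_2$ and $N\asymp n^{3/2}$ for $\mathcal E_1$. In $\mathcal E_3$, the uncertainty is limited to the pointwise estimation error of $Q$.

For (b), the estimators use such pairs at all scales. Full proofs are in Sections A and B.

**Corollary 2 (Linear realizability).** In $\mathcal E_1$ and $\mathcal E_2$, replace the condition on $Q$ by $Q=\theta^\top\phi$ with $\|\theta\|\le L$, where $\phi:\mathcal X\to\mathbb R^K$ is known, $\|\phi\|\le1$ and $K\le n$. The upper bounds of Theorem 1 remain valid. The lower bounds hold for a fixed smooth $\phi$ with $K=2$.

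### 3.2 A Split-Sample Direct Estimator

The estimator uses features $\phi$ for $Q$ and features $\psi$ for $w$. In this subsection $\mathcal X$ may be any measurable space.

**Assumption 1 (Value features).** $\phi:\mathcal X\to\mathbb R^K$ satisfies $K\le n$ and $\|\phi(x)\|\le1$ for all $x$.

**Assumption 2 (Weight features).** $\psi:\mathcal X\to\mathbb R^{K'}$ satisfies $\langle(\psi^\top A\psi)^2\rangle_\mu\le\|A\|_F^2$ for all $A\succeq0$.

Assumption 2 bounds neither $K'$ nor $\|\psi\|$ by a constant. This permits tiles much smaller than the typical distance between observations.

Put $\Delta=\phi(X)-\gamma\phi(X')$ and $x_0=\langle\phi\rangle_{p_0}$.

**Algorithm 1** (with parameter $\eta\in(0,1/4)$).

1. On half of the data, compute the empirical mean of $\Delta\Delta^\top$. Rotate $\phi$ so that this matrix is diagonal with nonincreasing entries.
2. Split the other half into folds of size $m=\lfloor n^{1-2\eta}\rfloor$. No fold is used twice. With $\varrho=1/\log n$, each fold gives
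$$\hat B=\frac{\varrho}{\sqrt m}\sum_i\psi(X_i)\Delta_i^\top,\qquad \hat y=\frac{\varrho}{\sqrt m}\sum_i\psi(X_i)R_i .$$
Two folds, the second marked by a prime, give $\hat H=I+\hat B^\top\hat B'$.
3. Train the random preconditioner $\hat M$ of Lemma 7 on copies of $\hat H$.
4. Start from $\theta_0=0$. For $t=1,\dots,T=\lceil\log_2n\rceil$, take fresh copies of $\hat M$, $\hat B$ and $(\hat B',\hat y')$, and set
$$\theta_t=\theta_{t-1}+\hat M\{\hat B^\top(\hat y'-\hat B'\theta_{t-1})-\theta_{t-1}\}.$$
5. Return $\hat J(\pi)=x_0^\top\theta_T$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $n\ge n_0(\eta)$. Fix any $\theta^\circ\in\mathbb R^K$ and $\omega\in\mathbb R^{K'}$, and put
$$\varepsilon_Q=\sup_x|Q(x)-\theta^{\circ\top}\phi(x)|,\qquad \varepsilon_w=\langle|w-\omega^\top\psi|\rangle_\mu .$$
With probability at least $1-n^{-\eta}$,
$$|\hat J(\pi)-J(\pi)|\le\varepsilon_Q+\frac{n^{3\eta}}{1-\gamma}\big(1+\|\theta^\circ\|+\sqrt n\,\varepsilon_Q\big)\Big(\frac{\|\omega\|}{\sqrt n}+\varepsilon_w\Big).$$

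The bound involves no smallest eigenvalue of a feature covariance and no inverse of a projected Bellman operator. The proof is in Section C.

## 4 Related Work

**Linear direct methods.** The bounds of Miyaguchi (2021) depend on the inverse of the projected Bellman operator. Perdomo et al. (2023) show that invertibility is necessary for a broad class of linear estimators. Amortila et al. (2026) and Li and Jiang (2026) express the error through coverage in the projected dynamics. Theorem 3 depends on the true ratio instead. Chen and Qi (2022) obtain minimax rates for estimating $Q$, with an $L^2$ theory that assumes bounded transition densities.

**Ratio-based methods.** Minimax weight learning (Uehara et al., 2020) needs only realizability of both functions. For $\alpha\ge d/2$, its Rademacher bound gives the exponent $\min\{1/2,\beta/d\}$ quoted above. Van der Laan and Kallus (2026) need only a model for a positive ratio, and pay for the complexity of that model. Double reinforcement learning (Kallus and Uehara, 2022) is efficient under a product condition on nuisance estimators. Our estimating equation is a split-sample form of the kernel Bellman loss (Feng et al., 2019), in the manner of Angrist and Krueger (1995). The use of more cells than observations follows the theory of quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2008).

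**Lower bounds.** Foster et al. (2022) introduced planted states and over-coverage to show that realizability and concentrability are insufficient; see also Jia et al. (2024). Our construction adapts that mechanism to smooth ratios. Hiding collisions behind heavy cells comes from closeness testing (Batu et al., 2013; Valiant, 2011), as does reweighting cells by pilot counts (Diakonikolas and Kane, 2016). Lemma 5 is a familiar second-moment calculation for permutation mixtures.

**Noisy linear systems.** Lemma 7 combines block elimination, spectral truncation (Minsker, 2018) and recursive preconditioning (Kamath et al., 2019). Its norms are variants of the operator Hilbert space norm of Pisier (1996).

## 5 Conclusion

With unrestricted dynamics, a smooth Q-function does not compensate for a rough density ratio at the rate that the doubly robust bias suggests. The correct rate depends on how the data are spread.

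Our results determine exponents, not exact orders or efficiency. We do not prove matching upper bounds for $\alpha<d/2$ in the first two models, or for $\alpha<2d$ in the third. The lower bounds use independent transitions and kernels without a bounded density, so they do not cover models that exclude these.

## A Proof of Theorem 1(a)

All instances in this section have a single action. The bound $cn^{-1/2}$ follows by taking $\mu$, $p_0$ and every $P(x,\cdot)$ uniform, with Bernoulli rewards of constant unknown mean. It remains to prove the other term of each exponent. Case $i$ refers to $\mathcal E_i$.

### A.1 Construction

Fix disjoint congruent closed cubes $Y_0,\dots,Y_4$ in the interior of $\mathcal X$. Fix smooth functions $\chi_0,\dots,\chi_3$ with values in $[0,1]$, disjoint supports that avoid $Y_4$, and $\chi_k=1$ on $Y_k$. Let $g$ be a smooth probability density supported in $Y_4$, and let $z$ be the center of $Y_3$.

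Let $a$ be a large constant. Divide each of $Y_0,Y_1,Y_2$ into $N$ congruent cells, and put $\lambda=2n\,\mathrm{vol}(Y_0)/N$. The parameters are as follows, with $N$ rounded up to a $d$-th power.

| Case | $\delta$ | $N$ | $p_*$ |
|---|---|---|---|
| 1 | $1/4$ | $an^{3/2}$ | $\lambda$ |
| 2 | $1/4$ | $an^2\delta^2$ | $0$ |
| 3 | $a^{-1}n^{-\alpha/(2\alpha+d)}$ | $an^2\delta^2$ | $0$ |

In each case $\lambda\to0$. Let $b$ be a smooth bump supported in $Y_3$ with $0\le b\le b(z)=1$. It is fixed in Cases 1 and 2, and rescaled to width $\delta^{1/\alpha}$ in Case 3. Thus $\|\delta b\|_{C^\alpha}$ is bounded.

The two hypotheses are $v=1/4$ and $v=1/4+\delta$. Under each, draw independent uniform permutations $\tau_1,\tau_2$ of $[N]$. Independently, draw i.i.d. types $\sigma_i\in\{+1,-1,0\}$ with probabilities $\frac{1-p_*}2,\frac{1-p_*}2,p_*$. *Chain $i$* consists of cell $i$ of $Y_0$, cell $\tau_1(i)$ of $Y_1$ and cell $\tau_2\tau_1(i)$ of $Y_2$.

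**Dynamics.** In the first two cells of a chain, the reward is zero and the state is translated to the next cell. In the last cell of a chain of type $\sigma$, there are three outcomes:

- reward 1 and next state drawn from $g$;
- reward 0 and next state $z$;
- reward 0 and next state drawn from $g$.

Their probabilities are
$$q_{\sigma,v}=\bar q+\tfrac\sigma4(\gamma v,\,-1,\,1-\gamma v),\qquad\bar q=(\tfrac14,\tfrac14,\tfrac12).$$

Put $\chi=(\gamma^2\chi_0+\gamma\chi_1+\chi_2)/4$. Outside $Y_0\cup Y_1\cup Y_2$, the reward is Bernoulli with mean $\chi+\chi_3/4+(v-1/4)b$. Independently, the next state is $z$ with probability $\chi$ and is drawn from $g$ otherwise.

The Q-function is
$$Q_v=(1+\gamma v)\chi+\chi_3/4+(v-1/4)b.\tag2$$
Indeed, $Q_v(z)=v$ and $Q_v=0$ on $Y_4$. In a last cell the Bellman backup is $\frac{1+\sigma\gamma v}4+\gamma v\frac{1-\sigma}4=\frac{1+\gamma v}4$, whatever the type. The Bellman equation elsewhere is immediate.

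**Initial law.** In each cell $i$ of $Y_0$ with $\sigma_i=1$, the density of $p_0$ is a fixed nonnegative smooth bump, rescaled to the interior of the cell and to height $N^{-\beta/d}$. The remaining mass has density proportional to $g$.

Chains of type $+1$ never lead to $z$. Hence the density of $\nu$ consists of multiples, at most one, of these bumps along the chains of type $+1$, and a multiple of $g$. Its $C^\beta$ norm is bounded. With probability tending to one,
$$J(\pi)=\tfrac14\gamma^2(1+\gamma v)\,p_0(Y_0),\qquad p_0(Y_0)\ge cN^{-\beta/d}.\tag3$$

**Data law.** Let $\tilde\mu$ have density 2, with two exceptions. It has density $2/\lambda$ in the last cells of chains of type 0, and in Cases 1 and 2 it has density 0 on $Y_3$. Let $\mu=\tilde\mu/\tilde\mu(\mathcal X)$.

Each last cell of type 0 has $\tilde\mu$-mass $1/n$, and their number is binomial with mean at most $n/2$. Thus $3/2\le\tilde\mu(\mathcal X)\le3$ with probability tending to one. The ratio $w$ is $\tilde\mu(\mathcal X)/2$ times the density of $\nu$. The instance therefore belongs to $\mathcal E_i$ with probability tending to one, provided $L\ge L_0$.

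We give the estimator $p_0$ and a Poisson process of transitions whose sources have intensity $n\tilde\mu$. This supplies $n$ independent transitions from $\mu$ with probability tending to one.

### A.2 Indistinguishability

**Lemma 4.** For large $a$ and then large $n$, the laws of the observations under the two hypotheses are within total variation distance $1/4$.

We use the following calculation.

**Lemma 5.** Let $(A_i,O_i)$, $i\le k$, be i.i.d., with $A_i$ binary and $\rho^2:=\mathbb V[\mathbb E[A_1|O_1]]/\mathbb V[A_1]<1$. Shuffle the $O_i$ uniformly. The resulting joint law has $\chi^2$-divergence at most $\rho^2/(1-\rho^2)$ from the product of all the marginals.

*Proof.* Assume $\rho>0$, as otherwise there is nothing to prove. The likelihood ratio of one pair is $1+\rho f(A)u(O)$, where $f$ and $u$ have mean zero and variance one. After shuffling, the joint likelihood ratio is
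$$\sum_{j=0}^k\rho^j\binom kj^{-1}\sum_{|S|=|S'|=j}\ \prod_{i\in S}f(A_i)\prod_{i\in S'}u(O_i).$$
The products are orthonormal under the product law, so the second moment is $\sum_{j\le k}\rho^{2j}$. ∎

*Proof of Lemma 4.* Write $h^2$ for the squared Hellinger distance between the two hypotheses. Constants $C$ do not depend on $a$ or $n$.

The data with sources outside $Y_0\cup Y_1\cup Y_2$ are independent of the rest. They have $h^2=0$ in Cases 1 and 2. In Case 3 they have $h^2\le Cn\delta^{2+d/\alpha}\le C/a$.

Let $A_i=1\{\sigma_i=1\}$, which is revealed by $p_0$. Let $O_i$ be the list of outcomes observed in the last cell of chain $i$. Its length is Poisson, with mean $\lambda$ for types $\pm1$ and mean 1 for type 0. The pairs $(A_i,O_i)$ are i.i.d. Positions within cells and draws from $g$ carry no information about $v$.

Divide the chains into three groups:

- $I_0$: no transition is observed from the first cell;
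- $I_1$: a transition is observed from the first cell, but none from the second;
- $I_2$: transitions are observed from both.

Reveal the sample counts in the cells of $Y_0$ and $Y_1$, the restriction of $\tau_1$ to $I_1\cup I_2$, and the restriction of $\tau_2$ to the complement of $\tau_1(I_1)$. This information includes every observed link. Its law does not depend on $v$, and it is independent of the pairs $(A_i,O_i)$.

Given this information, the unrevealed parts of $\tau_1$ and $\tau_2$ are independent uniform bijections. The observer therefore sees the pairs $(A_i,O_i)$ in $I_2$, and sees the $O_i$ uniformly shuffled within each of $I_0$ and $I_1$.

The function $\mathbb E[A_i|O_i]\in[0,1]$ is constant on $\{O_i=\emptyset\}$, an event of probability at least $1-2\lambda$. Hence $\rho^2\le C\lambda$. By Lemma 5, we may treat all $A_i$ and $O_i$ in $I_0\cup I_1$ as independent, at a total variation cost $C\sqrt\lambda$.

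The entries of $q_{\sigma,v}$ that depend on $v$ are at least $1/8$. So $k$ outcomes from a chain of known type have $h^2\le Ck\delta^2$, and type 0 contributes nothing. A pair $(A_i,O_i)$ thus has $h^2\le C\lambda\delta^2$. Since $\mathbb E|I_2|\le N\lambda^2$, the group $I_2$ contributes at most $CN\lambda^3\delta^2$ on average.

It remains to bound $h^2$ for $O_i$ alone. Lists of length at most one have the same probability under both hypotheses, because $q_{1,v}+q_{-1,v}=2\bar q$. In Cases 2 and 3, this gives
$$h^2\le C\sum_{k\ge2}\frac{\lambda^k}{k!}k\delta^2\le C\lambda^2\delta^2 .$$

In Case 1, type 0 gives each list $o$ of length $k$ probability at least $\lambda e^{-1}\bar q^{\otimes k}(o)/k!$. Since $q_{\sigma,v}\le2\bar q$, the two probabilities of $o$ differ by at most $(2\lambda)^k\bar q^{\otimes k}(o)/k!$. Therefore
$$h^2\le\sum_{k\ge2}\frac{e(2\lambda)^{2k}}{\lambda\,k!}\le C\lambda^3 .$$

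In Case 1 we have $N\lambda^3\le C/a^2$, and otherwise $N\lambda^2\delta^2\le C/a$. By subadditivity of $h^2$, the total variation distance is at most $C\sqrt\lambda+C/\sqrt a$. ∎

By (3), an estimate with error less than $\gamma^3\delta\,p_0(Y_0)/8$ identifies $v$. By Lemma 4, every test errs with probability at least $3/8$ under one hypothesis. Hence $\mathfrak r_n(\mathcal E_i)\ge c\,\delta N^{-\beta/d}$. In the three cases this has order
$$n^{-3\beta/(2d)},\qquad n^{-2\beta/d},\qquad n^{-\frac\beta d-\frac{\alpha+\beta}{2\alpha+d}}.$$
This proves Theorem 1(a).

In Cases 1 and 2, formula (2) involves only two fixed functions, which gives the lower bounds of Corollary 2.

## B Proof of Theorem 1(b)

In this section $\lesssim$ hides constants and powers of $\log n$. For matrices it refers to the semidefinite order. We use the polynomial tiles $t_c$ of Proposition 8. There are $N_j=2^{jd}$ cubes $c$ at level $j$.

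### B.1 The Models $\mathcal E_1$ and $\mathcal E_2$

Let $\phi$ consist of the $t_c$ at levels $0,\dots,j_*$, divided by $\sqrt{j_*+1}$. Take the largest $j_*$ for which $K\le n$. Assumption 1 holds. Since $\alpha\ge d/2$, Proposition 8(i) gives $\|\theta^\circ\|\lesssim1$ and $\varepsilon_Q\lesssim n^{-1/2}$. For Corollary 2, use the given features instead.

**The model $\mathcal E_1$.** Set aside a pilot sample of size $n$; doubling the sample size does not affect the exponent. For all levels with $N_j\le n^{3/2}$, compute the upper bounds $\bar\mu(c)\ge\mu(c)$ of Proposition 8(iii). Put
$$\psi=(\sqrt{\kappa_c}\,t_c)_c,\qquad \kappa_c=\ell^{-3/2}\bar\mu(c)^{-1/2},$$
where $\ell$ is the number of levels. Proposition 8(ii) gives Assumption 2.

By the Cauchy–Schwarz inequality,
$$\sum_{c\text{ at level }j}\sqrt{\bar\mu(c)}\lesssim\sqrt{N_j}+N_j/\sqrt n .$$
Take $\omega_c=w_c/\sqrt{\kappa_c}$, where $w_c$ are the coefficients of $w$ in Proposition 8(i). Then
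$$\|\omega\|^2\lesssim\sum_jN_j^{-2\beta/d}\big(\sqrt{N_j}+N_j/\sqrt n\big)\lesssim1+n^{1-3\beta/d},\qquad\varepsilon_w\lesssim n^{-3\beta/(2d)}.$$

**The model $\mathcal E_2$.** Use $\bar\mu(c)=L/N_j$ and all levels with $N_j\le n^2$. The same calculation gives $\|\omega\|^2\lesssim1+n^{1-4\beta/d}$ and $\varepsilon_w\lesssim n^{-2\beta/d}$.

In both models, Theorem 3 gives error $\lesssim n^{-e_i+3\eta}$ for every small $\eta>0$. This also completes the proof of Corollary 2.

### B.2 The Model $\mathcal E_3$

Let $\alpha\ge2d$ and $\delta=n^{-\alpha/(2\alpha+d)}\le n^{-2/5}$. Divide the data into four parts of size $m=\lfloor n/4\rfloor$.

**Lemma 6.** The first part yields $\hat Q$ with $\|\hat Q\|_{C^\alpha}\le L$ and, with probability tending to one, $\|\hat Q-Q\|_\infty\lesssim\delta$.

*Proof.* Take a grid of width $h\asymp\delta^{1/\alpha}$. With probability tending to one, every cell contains at least a constant times $\delta^{-2}$ sources. Over $\|f\|_{C^\alpha}\le L$, let $\hat Q$ minimize the largest absolute cell average of $R_i+\gamma f(X_i')-f(X_i)$. By Hoeffding's inequality, this criterion at $Q$ is at most $\epsilon=C\delta\sqrt{\log n}$ with probability tending to one.

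Put $f=Q-\hat Q$. Every cell average of $f(X_i)$ is then at most $\gamma\|f\|_\infty+2\epsilon$ in absolute value. By the Landau–Kolmogorov interpolation inequality,
$$(1-\gamma)\|f\|_\infty\le2\epsilon+Ch\|\nabla f\|_\infty\le2\epsilon+C'h\|f\|_\infty^{1-1/\alpha}.$$
Hence $\|f\|_\infty\le C''(\epsilon+h^\alpha)$. ∎

**Value features.** Let $f=Q-\hat Q$ and $a_j=\min\{\delta,2^{-j\alpha}\}$. Use the levels up to $2^{-j\alpha}\asymp n^{-1/2}$, so that $K\lesssim n^{1/4}$. From the second part of the data, Proposition 8(iii) gives numbers
$$s_c\ge\mathbb P(X\in c)+\mathbb P(X'\in c)+1/N_j$$
whose sum at each level is $\lesssim1$. We condition on the first two parts and on their good events.

Let $\phi=(a_js_c^{-1/2}t_c)_c$ and $\theta^\circ_c=f_c\sqrt{s_c}/a_j$. Proposition 8 gives
$$\|\theta^\circ\|\lesssim1,\qquad\|f-\theta^{\circ\top}\phi\|_\infty\lesssim n^{-1/2},\qquad\mathbb E\Delta\Delta^\top\lesssim\delta^2I,$$
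$$\|\Delta\|^2\lesssim\max_ja_j^2N_j\le\delta^{2-d/\alpha}\le\delta^{3/2}.$$

**Weight features.** Let $\psi=(\sqrt{\kappa_c}\,t_c)_c$ with $\kappa_c=\min\{N_j,\sqrt{N_j}/\delta\}$, over the levels with $N_j\le n^2\delta^2$. Put $\Sigma_\psi=\langle\psi\psi^\top\rangle_\mu$ and $\varepsilon_*=\delta(n\delta)^{-2\beta/d}$. With $\omega_c=w_c/\sqrt{\kappa_c}$, Proposition 8 gives
$$\Sigma_\psi\lesssim I,\qquad\psi^\top\Sigma_\psi\psi\lesssim\delta^{-2},\qquad\|w-\omega^\top\psi\|_\infty\lesssim\varepsilon_*/\delta,$$
$$\|\omega\|^2\lesssim\sum_jN_j^{-2\beta/d}(1+\delta\sqrt{N_j})\lesssim1+n\varepsilon_*^2 .$$

**Estimator.** Form $\hat B$ from the third part and $(\hat B',\hat y')$ from the fourth. Use $\varrho=1$ and the rewards $R+\gamma\hat Q(X')-\hat Q(X)$. Return $\langle\hat Q\rangle_{p_0}+x_0^\top\hat\theta$, where $\hat\theta=\hat H^{-1}\hat B^\top\hat y'$.

Write $B=\mathbb E\hat B$, $Z=\hat B-B$, $Z'=\hat B'-B$, and
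$$H=I+B^\top B,\qquad\Xi=H^{-1/2}(\hat H-H)H^{-1/2},\qquad\zeta=\hat y'-\hat B'\theta^\circ .$$
Whenever $\|\Xi\|<1$,
$$H^{1/2}(\hat\theta-\theta^\circ)=(I+\Xi)^{-1}s,\qquad s:=H^{-1/2}(B^\top\zeta+Z^\top\zeta-\theta^\circ).$$

The scalar residuals in $\zeta$ are bounded and have conditional means $\lesssim n^{-1/2}$. Thus $\|\mathbb E\zeta\|\lesssim1$ and $\mathrm{Cov}\,\zeta\lesssim\Sigma_\psi$. By independence,
$$\mathbb E[Z^\top\zeta\zeta^\top Z]\lesssim\mathbb E\big[\{\psi^\top\Sigma_\psi\psi+(\psi^\top\mathbb E\zeta)^2\}\Delta\Delta^\top\big]\lesssim I .$$
As $\|BH^{-1/2}\|\le1$, we get $\mathbb Ess^\top\lesssim I$ and $\mathbb E\|s\|^2\lesssim n^{1/4}$. Moreover,
$$\mathbb E\|H^{-1/2}B^\top Z\|_F^2\lesssim\delta^{3/2}K,\qquad\mathbb E\|Z^\top Z'\|_F^2\lesssim\delta^3\|\Sigma_\psi\|_F^2\lesssim\delta .$$
It follows that $\mathbb E\|\Xi\|_F^2\lesssim n^{-7/20}$. Hence $\|(I+\Xi)^{-1}s-s\|\to0$ in probability.

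Finally, (1) gives
$$(1-\gamma)x_0=m^{-1/2}B^\top\omega+\mathbb E[(w-\omega^\top\psi)(X)\Delta].$$
The last vector has norm $\lesssim\varepsilon_*$, so $\|H^{-1/2}x_0\|\lesssim n^{-1/2}+\varepsilon_*$. By Chebyshev's inequality, the estimation error is $\lesssim n^{-1/2}+\varepsilon_*$ with probability tending to one. This is the exponent $e_3$. ∎

## C Proof of Theorem 3

We use a family of norms on random matrices that is submultiplicative over independent factors.

**Definition 3.** For $D\ge0$ and $A\succeq0$, let
$$\|A\|_{(D)}=\max\{\|A\|,\ \|A\|_F/\sqrt{D+1}\}.$$
For a random matrix $Z$, let $⟦Z⟧_D$ be the least $r\ge0$ such that
$$\|\mathbb E[ZAZ^\top]\|_{(D)}\le r^2\|A\|_{(D)},\qquad\|\mathbb E[Z^\top AZ]\|_{(D)}\le r^2\|A\|_{(D)}$$
for all deterministic $A\succeq0$ of the appropriate sizes.

Proposition 9 lists the properties of these norms. For a square matrix, the subscript $D$ denotes the principal submatrix on the coordinates greater than $D$.

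**Lemma 7 (Random preconditioner).** For each $\eta\in(0,1/4)$, there are $c_\eta\in(0,1/8]$ and $C_\eta$ such that the following holds for large $n$. Let $H$ be a symmetric $K\times K$ matrix with $K\le n$ and $I\preceq H\preceq nI$. Let $\hat H$ be a random matrix satisfying
$$⟦H_D^{-1/2}(\hat H_D-H_D)H_D^{-1/2}⟧_D\le c_\eta\qquad(0\le D<K).\tag4$$
From $n^\eta(\log n)^{C_\eta}$ independent copies of $\hat H$, and without knowing $H$, one can train a rule that maps $(\log n)^{C_\eta}$ further copies to a matrix $\hat M$. With probability at least $1-1/n$ over the training,
$$⟦H^{1/2}\hat MH^{1/2}-I⟧_0\le1/8 .$$

The proof is deferred to Section D. We now prove Theorem 3.

**Verification of (4).** Let $\Sigma=\mathbb E\Delta\Delta^\top$, let $\hat\Sigma$ be its estimate in Step 1, and put $u=C\log n/n$. Apply the matrix Chernoff inequality to the matrices
$$(\Sigma+uI)^{-1/2}(\Delta_i\Delta_i^\top+uI)(\Sigma+uI)^{-1/2}.$$
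It gives $\Sigma\preceq2\hat\Sigma+uI$ with probability at least $1-1/n$. We condition on Step 1 and on this event.

Since $\operatorname{tr}\hat\Sigma\le4$ and $K\le n$, every unit vector $x$ supported on the coordinates greater than $D$ satisfies
$$\mathbb E(x^\top\Delta)^4\le4\,\mathbb E(x^\top\Delta)^2\le\frac{C\log n}{D+1}.\tag5$$

Put $B=\mathbb E\hat B$, $Z=\hat B-B$ and $H=I+B^\top B$. Assumption 2 with $A=\langle\psi\psi^\top\rangle_\mu$ gives $\|\langle\psi\psi^\top\rangle_\mu\|_F\le1$. Thus $\|B\|\le2\varrho\sqrt m$ and $I\preceq H\preceq nI$. For $A\succeq0$,
$$\mathbb E[ZAZ^\top]\preceq4\varrho^2\|A\|\langle\psi\psi^\top\rangle_\mu,\qquad\mathbb E[Z^\top AZ]\preceq\varrho^2\,\mathbb E[(\psi^\top A\psi)\Delta\Delta^\top].$$

The first matrix has Frobenius norm at most $4\varrho^2\|A\|$, and the second has trace at most $4\varrho^2\|A\|_F$. By Assumption 2, (5) and Cauchy–Schwarz, the restriction of the second to the coordinates greater than $D$ has operator norm at most
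$$C\varrho^2\sqrt{\log n}\;\|A\|_F/\sqrt{D+1}.$$
So the columns of $Z$ beyond $D$ form a matrix whose $⟦\cdot⟧_D$ norm is at most $r:=C\varrho(\log n)^{1/4}$, and $r\to0$.

Now $\hat H-H=B^\top Z'+Z^\top B+Z^\top Z'$ and $\|BH^{-1/2}\|\le1$. Both statements also hold after restricting to the coordinates greater than $D$. Hence the left side of (4) is at most $2r+r^2$, and Lemma 7 applies for large $n$. There are enough folds, since their number is of order $n^{2\eta}$. We condition on successful training.

**The iteration.** Put
$$\tilde M=H^{1/2}\hat MH^{1/2},\qquad\Xi=H^{-1/2}(\hat H-H)H^{-1/2},\qquad\zeta=\hat y'-\hat B'\theta^\circ .$$
The error $d_t=H^{1/2}(\theta_t-\theta^\circ)$ obeys
$$d_t=\{I-\tilde M(I+\Xi)\}d_{t-1}+\tilde MH^{-1/2}(\hat B^\top\zeta-\theta^\circ).$$

The residual $R-\Delta^\top\theta^\circ$ is bounded by $1+2\|\theta^\circ\|$. Its conditional mean is $(I-\gamma P)(Q-\theta^{\circ\top}\phi)$, which is bounded by $2\varepsilon_Q$. Therefore
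$$⟦\zeta⟧_0\le\|\mathbb E\zeta\|+\|\mathrm{Cov}\,\zeta\|_F^{1/2}\le2\bar V,\qquad\bar V:=1+\|\theta^\circ\|+\sqrt n\,\varepsilon_Q .$$

The matrix in braces is independent of $d_{t-1}$ and has $⟦\cdot⟧_0$ norm at most $1/2$. The factors $\tilde M$, $H^{-1/2}\hat B^\top$ and $\zeta$ are independent, and the first two have norm at most 2. Thus
$$⟦d_t⟧_0\le\tfrac12⟦d_{t-1}⟧_0+C\bar V .$$
As $\|d_0\|\le\sqrt n\|\theta^\circ\|$, we obtain $\|\mathbb Ed_Td_T^\top\|\le C\bar V^2$.

**The policy value.** By (1),
$$(1-\gamma)x_0=\frac{B^\top\omega}{\varrho\sqrt m}+\mathbb E[(w-\omega^\top\psi)(X)\Delta].$$
Hence $(1-\gamma)\|H^{-1/2}x_0\|\le\|\omega\|/(\varrho\sqrt m)+2\varepsilon_w$, and
$$\big(\mathbb E|x_0^\top(\theta_T-\theta^\circ)|^2\big)^{1/2}\le\frac{Cn^\eta\log n}{1-\gamma}\,\bar V\Big(\frac{\|\omega\|}{\sqrt n}+\varepsilon_w\Big).$$
Chebyshev's inequality and $|x_0^\top\theta^\circ-J(\pi)|\le\varepsilon_Q$ complete the proof. ∎

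## D Proof of Lemma 7

We eliminate blocks of coordinates, starting from the last. At each stage we learn only the Schur complement on the next block. Its coupling to the other blocks is always evaluated on fresh data.

Write $c=c_\eta$, $T=\lceil\log_2n\rceil$ and $\ell=\lfloor1/\eta\rfloor+1$. For $0\le j\le\ell$, let $D_j=\min\{K,\lfloor n^{1-j\eta}\rfloor\}$. Then
$$D_0=K,\qquad D_\ell=0,\qquad D_j\le n^\eta(D_{j+1}+1).$$
Let $F_j$ be the span of the coordinates greater than $D_j$, and let $\Pi_j$ be the orthogonal projection onto $H^{1/2}F_j$.

We construct inductively a rule $\hat M_j$, supported on the coordinates of $F_j$, such that $\tilde M_j=H^{1/2}\hat M_jH^{1/2}$ satisfies
$$⟦\tilde M_j-\Pi_j⟧_{D_k}\le C_1^jc\qquad\text{for all }k\ge j.\tag6$$
Here $C_1\ge1$ is an absolute constant, and $c$ is chosen so that $C_1^\ell c$ is below a small absolute constant. The rule $\hat M_0=0$ starts the induction, and $\hat M_\ell$ proves the lemma.

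Assume (6) for $j$. We may assume $D_{j+1}<D_j$. Fix $k\ge j+1$, and write $⟦\cdot⟧=⟦\cdot⟧_{D_k}$ and $\epsilon=C_1^jc$. Put
$$\Xi=\Pi_{j+1}H^{-1/2}(\hat H-H)H^{-1/2}\Pi_{j+1}.$$
Up to an isometry, this is a compression of the matrix in (4) with $D=D_k$. Thus $⟦\Xi⟧\le c$.

**Step 1: Orthogonalizing the new block.** Let $U$ embed the coordinates $D_{j+1}+1,\dots,D_j$. Define
$$S=U^\top H^{1/2}(I-\Pi_j)H^{1/2}U,\qquad V=(I-\Pi_j)H^{1/2}US^{-1/2}.$$
Since $x^\top Sx=\min_{y\in F_j}(Ux+y)^\top H(Ux+y)$, we have $I\preceq S\preceq nI$. Also $V^\top V=I$ and $VV^\top=\Pi_{j+1}-\Pi_j$.

Starting from $\hat U_0=U$, compute $\hat U_t=(I-\hat M_j\hat H)\hat U_{t-1}$, with fresh independent copies of $\hat M_j$ and $\hat H$ at each step. Write $H^{1/2}\hat U_tS^{-1/2}=V+Y_t$. Then $\Pi_jY_t=Y_t$, $\|Y_0\|\le\sqrt n$, and
$$Y_t=(\Pi_j-\tilde M_j-\tilde M_j\Xi)(V+Y_{t-1}).$$
The first factor is independent of the second and has norm at most $3\epsilon\le1/4$. For $\hat U=\hat U_T$ and $Y=Y_T$, it follows that
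$$⟦Y⟧\le4\epsilon+4^{-T}\sqrt n\le5\epsilon.\tag7$$

**Step 2: Sampling the Schur complement.** Take independent $\hat U$, $\hat U'$ and $\hat H$, and let $\hat S$ be the symmetric part of $\hat U'^\top\hat H\hat U$. Then $S^{-1/2}\hat SS^{-1/2}=:I+W$ is the symmetric part of $(V+Y')^\top(I+\Xi)(V+Y)$. By (7), $⟦W⟧\le C\epsilon$.

In particular, $\bar S=\mathbb E\hat S$ lies between $(1-C\epsilon)S$ and $(1+C\epsilon)S$. Taking $k=j+1$ and $A=I$ in Definition 3 also gives
$$\|\mathbb E(I+W)^2\|\le C\max\Big\{1,\sqrt{D_j/(D_{j+1}+1)}\Big\}\le Cn^{\eta/2}.\tag8$$

**Step 3: Learning the Schur complement.** Suppose we know a matrix $G\succeq\bar S$; initially $G=2nI$. Put $A=G^{-1/2}\hat SG^{-1/2}$. Since $G\succeq S/2$, (8) gives $\|\mathbb EA^2\|\le v:=C'n^{\eta/2}$.

Clip the eigenvalues of $A$ to $[-b,b]$, where $b=2v/c$. The change lies between $-A^2/b$ and $A^2/b$, so the mean changes by at most $c/2$ in operator norm. Let $\bar A$ be the average of $Cb^2c^{-2}\log n$ independent clipped copies. By the matrix Hoeffding inequality, $\|\bar A-\mathbb EA\|\le c$ with probability at least $1-n^{-2}$. On this event,
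$$G_{\rm new}:=G^{1/2}(\bar A+cI)G^{1/2}\quad\text{satisfies}\quad\bar S\preceq G_{\rm new}\preceq\bar S+2cG .$$
After $T$ such rounds on fresh copies, $\bar S\preceq G\preceq(1+4c)\bar S$. Hence
$$\|S^{1/2}G^{-1}S^{1/2}-I\|\le C\epsilon.\tag9$$
The matrix $G$ is the only quantity stored from this stage of training.

**Step 4: Extending the rule.** With fresh independent copies, set $\hat M_{j+1}=\hat M_j+\hat UG^{-1}\hat U'^\top$. Then
$$\tilde M_{j+1}=\tilde M_j+(V+Y)\,S^{1/2}G^{-1}S^{1/2}\,(V+Y')^\top .$$
Combining (6), (7), (9) and $\Pi_{j+1}=\Pi_j+VV^\top$ gives (6) for $j+1$.

If one draw of $\hat M_j$ uses $q_j$ copies of $\hat H$, then $q_{j+1}\le(2T+1)(q_j+1)$. The depth $\ell$ does not depend on $n$, so $q_\ell\le(\log n)^{C_\eta}$. Each stage of training uses $O_\eta(n^\eta\log^2n)$ draws of $\hat S$. The total failure probability is at most $\ell Tn^{-2}\le1/n$. ∎

## E Additional Propositions

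### E.1 Polynomial Tiles

Fix an integer $r\ge\max\{\alpha,\beta\}$. At level $j$, partition $\mathcal X$ into $N_j=2^{jd}$ dyadic cubes. For a cube $c$, let $t_c$ vanish outside $c$. Inside $c$, let it list the monomials of degree at most $r$ in the coordinates rescaled to the unit cube, divided by a constant so that $\|t_c\|\le1$.

**Proposition 8.**

(i) If $s\le r$ and $\|f\|_{C^s}\le2L$, there are vectors $f_c$ with $\|f_c\|\le C\min\{\|f\|_\infty,2^{-js}\}$ at level $j$. The sum of $f_c^\top t_c$ over levels $0,\dots,j_*$ is uniformly within $C2^{-j_*s}$ of $f$.

(ii) If $\psi=(\sqrt{\kappa_c}\,t_c)_c$ uses $\ell$ levels, then $\psi\psi^\top\preceq\ell\operatorname{diag}(\kappa_c1_cI)$. Moreover, for $A\succeq0$,
$$\langle(\psi^\top A\psi)^2\rangle_\mu\le\ell^3\max_c\{\kappa_c^2\mu(c)\}\,\|A\|_F^2 .$$

(iii) Let $\hat\mu$ be the empirical law of at least $n/5$ draws from any law $\mu$, and put $\bar\mu(c)=2\hat\mu(c)+C\log n/n$. With probability at least $1-1/n$, we have $\mu(c)\le\bar\mu(c)$ for all cubes with $N_j\le n^2$.

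*Proof.* (i) On each cube, the Lebesgue $L^2$ projection onto polynomials is bounded in the supremum norm, uniformly over levels. By Taylor's theorem, its error on $f$ is at most $C2^{-js}$. Take differences of consecutive projections, and use the equivalence of norms on polynomials.

(ii) At any point, at most $\ell$ blocks of $\psi$ are nonzero. Cauchy–Schwarz gives the first claim and $\psi^\top A\psi\le\ell\sum_c\kappa_c1_c\|A_{cc}\|_F$. Square this inequality, apply Cauchy–Schwarz again, and integrate.

(iii) Apply the multiplicative Chernoff bound to the cubes with $\mu(c)\ge C\log n/n$, and take a union bound. ∎

### E.2 Random Matrices

**Proposition 9.** For each $D\ge0$, the quantity $⟦\cdot⟧_D$ satisfies the triangle inequality and is invariant under transposition. Furthermore:

- $⟦ZZ'⟧_D\le⟦Z⟧_D⟦Z'⟧_D$ if $Z$ and $Z'$ are independent;
- $\|\mathbb EZ\|\le⟦Z⟧_D$, with equality if $Z$ is deterministic;
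- $⟦v⟧_0^2=\|\mathbb Evv^\top\|_F$ for a random vector $v$.

*Proof.* The quantity $\|\cdot\|_{(D)}$ is subadditive and monotone on positive semidefinite matrices. The triangle inequality follows by optimizing over $s>0$ in
$$(Z+Z')A(Z+Z')^\top\preceq(1+s)ZAZ^\top+(1+1/s)Z'AZ'^\top .$$
Invariance under transposition is built into the definition. For products, take the two expectations successively. For the mean, take $A=xx^\top$ and apply Jensen's inequality. For deterministic $Z$, use $\|ZAZ^\top\|_{(D)}\le\|Z\|^2\|A\|_{(D)}$. The last identity holds because $\|\cdot\|_{(0)}=\|\cdot\|_F$. ∎

We used the following forms of Theorems 1.1 and 1.3 of Tropp (2012). Let $\bar A$ be the average of $q$ i.i.d. symmetric $K\times K$ matrices $A_i$.

- *Chernoff.* If $0\preceq A_i\preceq bI$ and $\mathbb EA_i=I$, then $\mathbb P(\bar A\not\succeq I/2)\le Ke^{-q/(8b)}$.
- *Hoeffding.* If $\|A_i\|\le b$, then $\mathbb P(\|\bar A-\mathbb EA_1\|\ge t)\le2Ke^{-qt^2/(32b^2)}$.

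## References

- Amortila, P., Huang, A., Krishnamurthy, A., and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Angrist, J. and Krueger, A. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*.
- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*.
- Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A*.
- Chen, X. and Qi, Z. (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.
- Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Feng, Y., Li, L., and Liu, Q. (2019). A kernel loss for solving the Bellman equation. *NeurIPS*.
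- Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*.
- Kamath, G., Li, J., Singhal, V., and Ullman, J. (2019). Privately learning high-dimensional distributions. *COLT*.
- Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Liu, L., Mukherjee, R., Newey, W., and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*.
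- Miyaguchi, K. (2021). Asymptotically exact error characterization of offline policy evaluation with misspecified linear models. *NeurIPS*.
- Perdomo, J., Krishnamurthy, A., Bartlett, P., and Kakade, S. (2023). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- Pisier, G. (1996). The operator Hilbert space OH, complex interpolation and tensor norms. *Memoirs of the AMS*.
- Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
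- Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*.
- van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
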